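# ADAPTIVE METHODS WITH AVERAGING OF SUBGRADIENTS: COMPLEXITY AND RATES FOR NONCONVEX DEFINABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Chepurnoj's methods hold the step fixed until the mean of the recent directions becomes short. For convex functions with bounded level sets, their limit points are minimizers. This paper keeps his test and his averaging schemes, but lets the step grow again and adds a small pull towards an anchor point. The objective is locally Lipschitz, has bounded level sets, and is convex or definable in an o-minimal structure.

For any fixed $\gamma>0$, the method finds a Goldstein $(\delta,\varepsilon)$-stationary point in $O(\varepsilon^{-2}(\varepsilon\delta)^{-\gamma})$ iterations, once $\varepsilon\delta$ is below a threshold depending on the problem. With decreasing tolerances, the whole sequence converges to a critical point for every definable objective. For semialgebraic objectives, the rate adapts to the unknown Łojasiewicz exponent.

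## CONTENTS

1. Overview of results on step-size regulation and nonsmooth complexity
2. Methods with averaging of subgradients and two-sided step-size regulation
3. Curves driven by nearby subgradients
4. Methods with successive reduction of the tolerance
5. Estimates of accuracy of the iterates

## 1. OVERVIEW OF RESULTS ON STEP-SIZE REGULATION AND NONSMOOTH COMPLEXITY

Nurminskij and Zhelikhovskij [2] proposed keeping the step of the subgradient method constant until some convex combination of the computed subgradients is short. Chepurnoj [1] made this test cheap by using the arithmetic mean, and allowed the directions themselves to be averages. His Theorems 1.1 and 3.1 concern a convex function with bounded level sets. They state that all limit points are minimizers if the steps and tolerances tend to zero. They give neither convergence of the sequence nor a rate.

To describe later work, let $\partial f$ be the Clarke subdifferential, and put
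$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|p-x\|\le\delta}\partial f(p).$$
A point is *critical* if $0\in\partial f(x)$. Following Goldstein [3], it is *$(\delta,\varepsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$.

One line of work replaces convexity by definability. Limit points of bounded subgradient sequences with suitable programmed steps are then critical [4]. Lai and Song [5] proved convergence of such sequences for steps of order $1/s$ in polynomially bounded structures. For constant steps, Chzhen and Schechtman [6] bounded the mean squared gradient on nearby strata by $O(s^{-2/(3R+8)})$, where $R$ can be as large as the dimension.

A second line counts oracle calls. Randomized methods find a $(\delta,\varepsilon)$-stationary point of a Lipschitz function in $\tilde O(\delta^{-1}\varepsilon^{-3})$ calls [7, 8]. Cutting planes lower the power of $\varepsilon^{-1}$ in fixed dimension [8], and there is a deterministic method for differences of convex functions [9]. All these bounds contain the factor $\delta^{-1}$. Approaching a point with a short Clarke subgradient is harder: for general Lipschitz functions, its cost can be exponential in the dimension [10].

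A third line uses growth. For convex functions with growth of order $1/(1-\alpha)$, tuned subgradient methods reduce the distance to the solutions at the rate $s^{-(1-\alpha)/(2\alpha)}$ [11]. The tuning can be removed in the convex case [12, 13]. Without convexity, local linear or nearly linear rates are known for sharp weakly convex functions [14], and for quadratic growth with a smooth substructure [15].

This paper proves three results for every fixed $\gamma>0$.

* For convex or definable $f$ and small enough $\varepsilon\delta$, a deterministic method reaches $(\delta,\varepsilon)$-stationarity in $O(\varepsilon^{-2-\gamma}\delta^{-\gamma})$ iterations (Theorem 2.1).
* With decreasing tolerances, the whole sequence converges for every definable $f$. For every convex $f$, Chepurnoj's conclusion holds with a rate (Theorem 4.1).
* In polynomially bounded structures, the distance to the limit is $O(s^{-(1-\alpha)/((2+\gamma)\alpha)})$, where $\alpha\in(0,1)$ is a Łojasiewicz exponent at the limit (Theorem 5.1). The method does not know $\alpha$, and weak convexity is not assumed.

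These results concern a modified regulation, not the unchanged algorithms of [1]. Their thresholds depend on $f$ and are not explicit, so they do not replace the uniform bounds of [7, 8].

Several ideas are borrowed. The anchor term is Ekeland's penalty [16], and nested anchors resemble recursive regularization [17]. Switching between strata appears in [5, 6]. Lemma 2.2 is in the spirit of Yomdin's quantitative Sard theorem [18], and Section 4 uses Kurdyka's selection of a definable curve [19]. The convex case of Lemma 2.1 is the suffix-averaging argument of [20].

We now fix the general assumptions. An *o-minimal structure* [21] is a class of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. A function is *definable* if its graph belongs to the structure. The structure is *polynomially bounded* if each definable function of one variable grows at most polynomially at infinity. The semialgebraic and globally subanalytic structures are examples.

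Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, has bounded level sets, and is **convex or definable**. An iteration uses one value of $f$ and one arbitrary Clarke subgradient. We fix $x^0$, put $X_0=\{f\le f(x^0)+1\}$, and let $B$ be a closed ball containing the unit neighbourhood of $X_0$.

## 2. METHODS WITH AVERAGING OF SUBGRADIENTS AND TWO-SIDED STEP-SIZE REGULATION

For an anchor $z\in B$ and $\beta\in[0,2]$, put
$$\varphi(x)=f(x)+\beta\|x-z\|,\qquad D\varphi(x)=\partial f(x)+\beta\,\partial\|\cdot-z\|(x).$$
Let $G\ge1$ bound the norms of all these vectors on $B$.

A *stage* with start $x_0=y$ and step $r$ computes
$$x_{j+1}=x_j-rv_j,\qquad v_j=\sum_{i=0}^j\omega_{j,i}h_i,\qquad e_j=\frac{v_0+\dots+v_{j-1}}j,$$
where $h_i\in D\varphi(x_i)$. The weights are nonnegative and sum to one. For some fixed $C_0$ and $\lambda\in(0,1)$ they satisfy
$$\sum_{i\le j-H}\omega_{j,i}\le C_0\lambda^H\qquad(H\ge1).\tag{2.1}$$
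This covers $v_j=h_j$ and both the moving and the weighted averages of [1], restarted at each stage.

Constants $C$ may depend on $f,x^0,C_0,\lambda$ and on fixed exponents. They never depend on $z$, $\beta$, the step or the tolerance.

**Description of Algorithm 1**

Choose $\varepsilon,\Delta_*\in(0,1]$, an integer $K\ge2$, and a point $y^{\rm in}$ with $f(y^{\rm in})\le f(x^0)$. Put $\beta_l=(2-2^{-l})\varepsilon$. Set $l=0$, $y=z_0=y^{\rm in}$ and $\Delta_0=\Delta_*$.

*Step 1.* Put $\varphi=f+\beta_l\|\cdot-z_l\|$, $a=\Delta_l/K$ and $r=a/K$. Run a stage from $y$. After each iteration, go to Step 3 if $\varphi(x_j)\le\varphi(y)-a$. Otherwise go to Step 2 if $\|e_j\|\le\varepsilon/K$.

*Step 2 (failure).* If $\Delta_l\le\Delta_*$, stop and output $y$. Otherwise set $z_{l+1}=y$ and $\Delta_{l+1}=\Delta_l/K$, increase $l$ by one, and go to Step 1.

*Step 3 (success).* Set $y=x_j$. While $l>0$ and $f(y)\le f(z_l)-\Delta_l$, decrease $l$ by one.

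*Step 4.* If $l=0$ and $f(y)\le f(z_0)-\Delta_0$, set $z_0=y$ and double $\Delta_0$. In either case go to Step 1.

The successive values of $y$ are *reference points*. A triple $(l,z_l,\Delta_l)$ is a *task* of level $l$ with target $\Delta_l$. It stays open until Step 3 or 4 finds that its target has been met.

**THEOREM 2.1** *Fix $\gamma>0$. For $\varepsilon,\delta\in(0,1]$, run Algorithm 1 with*
$$\Delta_*=\varepsilon\delta/9,\qquad K=\lceil\Delta_*^{-\gamma/5}\rceil.$$
*There is $c_0>0$, depending on $f,x^0,\gamma,C_0,\lambda$, such that for $\varepsilon\delta\le c_0$ the algorithm stops at a $(\delta,3\varepsilon)$-stationary point within*
$$K^5\varepsilon^{-2}=O\big(\varepsilon^{-2}(\varepsilon\delta)^{-\gamma}\big)$$
*iterations.*

The proof shows that few stages of any task can fail. It rests on two lemmas about curves, which are proved in Section 3.

A *$\rho$-curve* is a Lipschitz map $x:I\to B$ on a compact interval such that, almost everywhere,
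$$-x'(t)\in\operatorname{conv}\bigcup\{D\varphi(p):p\in B,\ \|p-x(t)\|\le\rho\}.$$
For $J=[t_1,t_2]\subset I$, define the fall, the mean direction and the energy by
$$F(J)=\varphi(x(t_1))-\varphi(x(t_2)),\qquad w(J)=\frac{x(t_1)-x(t_2)}{|J|},\qquad E(J)=|J|\,\|w(J)\|^2.$$
Under partitions, $F$ is additive and $E$ is subadditive. The curve is *$a$-calm* on an interval if $|F(J)|\le a$ and $E(J)\le a$ for all its subintervals $J$.

**LEMMA 2.1** *For each $\theta\in(0,1]$ there is $C$ such that every $\rho$-curve satisfies*
$$\tfrac12E(I)-F(I)\le C\rho^{1-\theta}|I|^\theta.$$

**LEMMA 2.2** *For each $\theta>0$ there is $C$ with the following property. Let $0<\rho\le a$ and $N\ge1$, and fix $\varphi$. Consider all $a$-calm $\rho$-curves that start in a given ball of radius $R$ and satisfy $|I|\le Na$ and $\|w(I)\|\le\sigma$. The values of $\varphi$ at their starting points lie in at most $C$ intervals of total length at most $C(aN^\theta+\sigma R)$.*

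We first record an invariant of the algorithm. Every open task satisfies
$$f(y)+\beta_l\|y-z_l\|\le f(z_l).\tag{2.2}$$
This holds when the task opens, and a success preserves it for the innermost task. It passes from level $l$ to level $l-1$ because
$$f(y)+\beta_{l-1}\|y-z_{l-1}\|\le f(z_l)+\beta_{l-1}\|z_l-z_{l-1}\|\le f(z_{l-1}).$$
Chaining the successive tasks of level zero gives
$$f(y)+\varepsilon\|y-y^{\rm in}\|\le f(y^{\rm in}).\tag{2.3}$$
A target is doubled only after it has been met. Hence, if $\underline f$ is a lower bound for $f$ at the reference points, every target satisfies
$$\Delta\le\max\{\Delta_*,\,2(f(y^{\rm in})-\underline f)\}.\tag{2.4}$$

**PROPOSITION 2.3** *For each integer $d\ge1$ there is $K_0$ such that the following holds whenever $K\ge K_0$, $\varepsilon\ge K^{-d}$ and $\log(1/\Delta_*)\le K^{1/4}$.*

*(i) Every stage ends within $17K^3\varepsilon^{-2}$ iterations. If its task has target $\Delta$, its points satisfy*
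$$\|x_j-y\|\le9\Delta/\varepsilon,\qquad |f(x_j)-f(y)|\le20\Delta.$$
*If it fails, then $y$ is $(9\Delta/\varepsilon,3\varepsilon)$-stationary.*

*(ii) Within $K^5\varepsilon^{-2}$ iterations, a stage fails in a task with $\Delta\le\max\{\Delta_*,K^{-d}\}$.*

**PROOF** Take $K$ large. By (2.4), $\Delta\le K$, so $a\le1$ and $r\le1/K$.

(i) Put $N_1=17K^3\varepsilon^{-2}$. Choose an integer $1\le H\le C\log K$ with $2GC_0\lambda^HN_1\le\varepsilon/(2K)$. Suppose that the stage makes a $j$-th iteration, that $j\le N_1$, and that $x_0,\dots,x_{j-1}\in X_0$.

Obtain $\tilde v_i$ from $v_i$ by transferring to $h_i$ the weights of all indices at most $i-H$. Define a curve on $[0,jr]$ by $x(0)=y$ and $x'=-\tilde v_i$ on $(ir,(i+1)r)$. By (2.1),
$$\|x(ir)-x_i\|\le r\varepsilon/(2K)\qquad(i\le j).\tag{2.5}$$
The curve lies in $B$ and is a $\rho$-curve with $\rho=Cr\log K\le a$.

Choose $\theta$, depending only on $d$, so that $N_1^\theta\le K^{1/2}$. Lemma 2.1 gives, on all subintervals,
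$$\tfrac12E(J)-F(J)\le CrK^{1/2}\log K\le a/4.$$
Thus $\varphi(x(t))\le\varphi(y)+a/4$. No success occurred before iteration $j$, so also $\varphi(x(t))\ge\varphi(y)-5a/4$. It follows that the curve is $4a$-calm and that
$$\varphi(y)-2a\le\varphi(x_j)\le\varphi(y)+a/2.\tag{2.6}$$
By (2.2) and (2.3), $\varphi(y)\le f(x^0)$. Hence $x_j\in X_0$.

If the stage continues after iteration $j$, then $\|e_j\|>\varepsilon/K$. Since $e_j=(y-x_j)/(jr)$, (2.5) gives $\|w([0,jr])\|\ge\varepsilon/(2K)$. Calmness yields $jr\varepsilon^2/(4K^2)\le4a$, so $j\le16K^3\varepsilon^{-2}$ and $j+1\le N_1$. By induction, all these estimates hold throughout the stage, and it ends within $N_1$ iterations.

Calmness also gives
$$\|x_j-y\|\le\sqrt{4aN_1r}+r\le9\Delta/\varepsilon.$$
Together with (2.6) and $\beta_l\le2\varepsilon$, this gives $|f(x_j)-f(y)|\le20\Delta$. Finally, $e_j$ is within $2\varepsilon$ of a convex combination of subgradients of $f$ at points of the stage. At a failure, that combination has norm at most $3\varepsilon$.

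(ii) Consider the run up to the first failure of the stated kind. A task of level $l$ has $\Delta\le K^{1-l}$, so only levels $l\le d+1$ occur.

Fix a task $(l,z,\Delta)$. At the start of each of its own stages we have $f(y)>f(z)-\Delta$. By (2.2),
$$\|y-z\|\le\Delta/\varepsilon,\qquad f(z)-\Delta<\varphi(y)\le f(z).\tag{2.7}$$
A success lowers $\varphi(y)$ by at least $a$. A failure opens a task of level $l+1$. When that task closes, $f(y)$ has fallen by some $D\ge a$, and $y$ has moved by at most $D/\beta_{l+1}$. Therefore $\varphi(y)$ has fallen by at least
$$D(1-\beta_l/\beta_{l+1})\ge2^{-l-2}a.$$
So the starting values of successive stages of the task decrease by at least $2^{-d-3}a$. By (2.7), the task has at most $CK$ stages.

Apply Lemma 2.2 to the curves of its failing stages, with $4a$ in place of $a$ and
$$N=17K^2\varepsilon^{-2},\qquad\sigma=2\varepsilon/K,\qquad R=\Delta/\varepsilon.$$
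Here $\sigma R=2a$. The starting values lie in $C$ intervals of total length $CaK^{(2d+2)\theta}$, so there are at most $CK^{(2d+2)\theta}$ failures. For $\theta=\frac12(2d+2)^{-2}$ and large $K$, this is at most $K^{1/(2d+2)}$.

A task of level zero and its descendants therefore number at most $(d+2)K^{1/2}$. There are at most $1+\log_2(K/\Delta_*)\le CK^{1/4}$ tasks of level zero. The number of iterations is at most
$$CK^{1/4}\cdot K^{1/2}\cdot K\cdot K^3\varepsilon^{-2}\le K^5\varepsilon^{-2}.$$
The algorithm cannot stop before the stated failure, so that failure occurs within this bound. ∎

**PROOF OF THEOREM 2.1** Take $d=\lceil5/\gamma\rceil$. Then $K^{-d}\le\Delta_*\le\varepsilon$. For small $\varepsilon\delta$, we have $K\ge K_0$ and $\log(1/\Delta_*)\le d\log K\le K^{1/4}$. Part (ii) gives the stopping time. Part (i) gives stationarity, since $9\Delta_*/\varepsilon=\delta$. ∎

The proof also shows that at most $\lceil5/\gamma\rceil+2$ anchors are stored at any time.

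## 3. CURVES DRIVEN BY NEARBY SUBGRADIENTS

Divide $\varphi$ by $G$ and rescale time. This changes only the constants in Lemmas 2.1 and 2.2. We may thus assume that $D\varphi$ is bounded by one on $B$, so that $\varphi$ and all $\rho$-curves are 1-Lipschitz.

### Convex functions

Let $I=[0,T]$. The subgradient inequality gives, for any fixed $p$,
$$\frac d{dt}\|x(t)-p\|^2\le2\big(\varphi(p)-\varphi(x(t))+2\rho\big).\tag{3.1}$$
Let $\psi(t)$ be the mean of $\varphi(x(\cdot))$ over $[t,T]$. Integrating (3.1) with $p=x(t)$ gives
$$\psi(t)+\tfrac12E([t,T])\le\varphi(x(t))+2\rho.$$
Hence $\psi'(t)\le2\rho/(T-t)$. If $T\ge\rho$, then $\varphi(x(T))\le\psi(T-\rho)+\rho$, and so
$$\tfrac12E(I)-F(I)\le3\rho+2\rho\log(T/\rho).$$
If $T<\rho$, the left side is at most $2T$. This proves Lemma 2.1.

For Lemma 2.2, let $y$ and $p$ be two of the starting points. Integrating (3.1) along the curve from $y$ gives
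$$\varphi(y)-a-\varphi(p)-2\rho\le\sigma\|y-p\|.$$
One interval of length $3a+2\sigma R$ therefore suffices.

### Definable functions

The auxiliary sets and selections below belong to definable families. Their parameters are $z$, $\beta$ and the other real quantities in their definitions. The $\rho$-curves themselves need not be definable.

We use definable choice and $C^1$ cell decomposition with parameters [21, Chapters 3, 4, 6, 7], together with the following facts.

**(O1)** In a definable family, each function $\psi$ on an interval is $C^1$ and monotone on each of at most $C$ subintervals, which cover all but finitely many points. In particular, $\int|\psi'|\le C\sup|\psi|$. Subsets of $\mathbb R$ in a definable family have at most $C$ components.

**(O2)** For nonempty definable $S$, $\dim(\overline S\setminus S)<\dim S$. The boundary of a definable subset of $\mathbb R^j$ has dimension less than $j$.

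**(O3)** Uniformly in a definable family, a set of dimension at most $j$ is the union of a set of dimension less than $j$ and at most $C$ *sheets*. A sheet is the graph of a $C^1$ map, with partial derivatives bounded by one, over an open subset of a $j$-dimensional coordinate plane.

To obtain (O3), split the $j$-dimensional $C^1$ cells according to which Plücker coordinate of the tangent plane has the largest modulus. Decompose each part into cells, with the corresponding $j$ coordinates listed first. The $j$-dimensional cells are then graphs, and Cramer's rule bounds their derivatives.

**(O4)** If $f$ is locally Lipschitz and definable and $p(t)$ is absolutely continuous, then for almost every $t$ we have $(f\circ p)'=\langle g,p'\rangle$ for all $g\in\partial f(p(t))$ [4, Theorem 5.8]. Applying this also to the norm gives the same rule for $\varphi$ and $D\varphi$.

Fix an integer $q\ge2$. For $b>0$ and $x\in B$, put $W^b_0(x)=D\varphi(x)$ and
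$$W^b_{k+1}(x)=\operatorname{conv}\big\{w\in W^b_k(p):\ p\in B,\ |\varphi(p)-\varphi(x)|\le b,\ \|p-x\|\,\|w\|^{1-1/q}\le b\big\}.$$
Write $W^b=W^b_q$. These sets increase with $k$ and $b$ and lie in the unit ball. By Carathéodory's theorem they form definable families.

**LEMMA 3.1** *Let a $\rho$-curve be $a$-calm on $I$, with $a\ge\rho$. If $L\ge2$ is an integer and $|I|\le aL^{q-1}$, then $w(I)\in W^{aL}(x(t))$ for all $t\in I$.*

**PROOF** We show, for $1\le k\le q$, that $w(J)\in W_k^{aL}(x(t))$ whenever $t\in J\subset I$ and $|J|\le aL^{k-1}$.

For $k=1$, the vector $w(J)$ lies in the compact convex hull of the sets $D\varphi(p)$ with $p\in B$ and $\|p-x(t)\|\le2a$. This hull is contained in $W_1^{aL}(x(t))$.

For the induction step, split $J$, of length $h$, into $L$ equal parts $J_i$, and choose $p_i\in x(J_i)$. Calmness gives $|\varphi(p_i)-\varphi(x(t))|\le a$ and
$$\|p_i-x(t)\|\,\|w(J_i)\|^{1-1/q}\le\sqrt{ah}\,(aL/h)^{(1-1/q)/2}\le a(h/a)^{1/(2q)}L^{1/2}\le aL.$$
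Since $w(J)$ is the mean of the $w(J_i)$, the claim follows. ∎

**LEMMA 3.2** *Let $p(t)\in B$ and $w(t)\in W^b(p(t))$ range over a definable family of maps on intervals. Then*
$$\int|\langle w,p'\rangle-(\varphi\circ p)'|\,dt\le Cb,$$
*where $C$ depends only on $q$ and the family.*

**PROOF** We prove this for $W^b_k$ by induction on $k$. For $k=0$ the integral vanishes, by (O1) and (O4).

For $k\ge1$, write $w(t)$ definably as a convex combination of $n+1$ vectors $w_i(t)\in W^b_{k-1}(p_i(t))$ as in the definition. Put $u_i=p-p_i$. The integrand is at most
$$\sum_i\Big(|\langle w_i,p_i'\rangle-(\varphi\circ p_i)'|+|(\varphi\circ p_i-\varphi\circ p)'|+\|w_i\|\,\|u_i'\|\Big).$$
The first term integrates to at most $Cb$ by induction, and the second does so by (O1). For each coordinate $\xi$ of $u_i$,
$$\|w_i\|\le\min\{1,(b/|\xi|)^{q/(q-1)}\}.$$
On each of the at most $C$ intervals of monotonicity of $\xi$, a change of variable gives $\int\|w_i\|\,|\xi'|\le2qb$. This bounds the third term. ∎

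**PROOF OF LEMMA 2.2** Choose $q$ with $\theta(q-1)\ge1$, and put $L=\lceil N^\theta\rceil+1$. Let $\Sigma$ consist of the points $x\in B$ of the given ball at which $W^{aL}(x)$ has an element of norm at most $\sigma$. By Lemma 3.1, $\Sigma$ contains all the starting points.

The set $\varphi(\Sigma)$ has at most $C$ components. On each, choose definably $p(t)\in\Sigma$ with $\varphi(p(t))=t$, and a corresponding vector $w(t)$. By Lemma 3.2 and (O1), the length of the component is
$$\int(\varphi\circ p)'\le CaL+\sigma\int\|p'\|\le C(aL+\sigma R).\qquad∎$$

For Lemma 2.1 we need one more geometric statement. For $\sigma>0$, put
$$\Gamma(x)=(\sigma x,\varphi(x)),\qquad d_\sigma(x,p)=\|\Gamma(x)-\Gamma(p)\|.$$
The distance to the empty set is infinite.

**LEMMA 3.3** *Let $Y\subset B$ range over a definable family of sets of dimension at most $j$. Let $b,\sigma>0$ and $0<\eta\le1$. Then $Y$ is covered by at most $C$ pieces, and there is a definable family of sets $Y'\subset B$ of dimension less than $j$, empty for $j=0$, with the following property. Suppose that $p,p'$ lie in one piece and*
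$$w\in W^b(x),\quad\|w\|\le\sigma,\quad d_\sigma(p,x)\le b,\quad d_\sigma(p,p')\le b,\quad d_\sigma(p,Y')>Cb/\eta.$$
*Then*
$$|\varphi(p')-\varphi(p)-\langle w,p'-p\rangle|\le C\eta\,d_\sigma(p,p').$$

**PROOF** For $j=0$, take single points as pieces. For $j\ge1$, apply (O3) to $\Gamma(Y)$. The pieces are the preimages of the sheets and of the remainder. Put the last piece into $Y'$, so that nothing is asserted about it.

Parametrize a sheet over its base $U\subset\mathbb R^j$ as $\Gamma(\pi(u))$. The derivative of this parametrization has norm at most $n+1$. For $1\le i\le j$, let $U_i$ consist of those $u\in U$ for which there are $x\in B$ and $w\in W^b(x)$ with
$$\|w\|\le\sigma,\qquad d_\sigma(x,\pi(u))\le(n+2)b,\qquad|\langle w,\partial_i\pi(u)\rangle-\partial_i(\varphi\circ\pi)(u)|>\eta.$$
Along a segment in $U_i$ parallel to the $i$-th axis, choose such $x$ and $w$ definably. Then
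$$\eta<|\langle w,x'\rangle-(\varphi\circ x)'|+\sigma\|(\pi-x)'\|+|(\varphi\circ\pi-\varphi\circ x)'|.$$
By Lemma 3.2 and (O1), the right side integrates to at most $Cb$. Every such segment is therefore shorter than $R=C_1b/\eta$, for some constant $C_1>1$.

Add to $Y'$ the sets $\pi(U\cap\operatorname{bd}U_i)$ and the preimage under $\Gamma$ of the frontier of the sheet. That frontier lies in the compact set $\Gamma(B)$. By (O2), $\dim Y'<j$.

Let $p=\pi(u)$ and $d_\sigma(p,Y')>(n+1)R$. The open ball of radius $R$ about $u$ lies in $U$. Otherwise, a segment to the nearest point outside $U$ would lead to a frontier point within distance $(n+1)R$ of $\Gamma(p)$. By the same distance bound, the ball misses each $\operatorname{bd}U_i$. It is too large to lie inside $U_i$, so it misses each $U_i$.

If $p'=\pi(u')$, then $\|u'-u\|\le d_\sigma(p,p')\le b$. The segment $[u,u']$ lies in the ball, and its image under $\pi$ is within $d_\sigma$-distance $(n+2)b$ of $x$. Along it, all partial derivatives of $\varphi\circ\pi-\langle w,\pi\rangle$ are thus at most $\eta$ in modulus. Integration finishes the proof. ∎

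**PROOF OF LEMMA 2.1** Let $P(\theta)$ be the assertion that for every $c\in(0,1)$ there is $C$ with
$$cE(I)-F(I)\le C\rho^{1-\theta}|I|^\theta$$
for all $\varphi$, $\rho$ and $\rho$-curves. Since $E(I),|F(I)|\le|I|$, the assertion $P(1)$ holds, and $P(\theta)$ implies $P(\theta')$ for $\theta\le\theta'\le1$.

Fix an integer $m\ge2$ and put
$$\mu=8m^2,\qquad\nu=\frac1{m\mu^n},\qquad q=1+m\mu^n.$$
We show that $P(\theta)$ implies $P(\theta-\nu)$ whenever $1/m\le\theta\le1$. Finitely many applications give $P(1/m)$. Since $m$ is arbitrary, this proves the lemma.

Fix $c$ and a curve, and write
$$T=|I|,\quad N=T/\rho,\quad A=\rho N^\theta,\quad\eta=N^{-\nu},\quad\sigma=\sqrt{A/T}.$$
We must prove $cE(I)-F(I)\le C\eta A$. For bounded $N$ this follows from $P(1)$, so let $N$ be large. With $c_1=(1+c)/2$, the assertion $P(\theta)$ gives
$$cE(I)-F(I)\le(c/c_1)(F(I)+CA)-F(I).$$
The right side is negative if $F(I)/A$ is large. We may therefore assume $F(I)\le CA$.

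*Calm partitions.* Let $0<u\le1$. Cut $I$ into $\lceil u^{-m}\rceil$ equal parts. On their subintervals, $P(\theta)$ gives $\frac12E-F\le CuA$. Within each part, make a further cut whenever $\varphi$ has fallen by $uA$ since the preceding cut.

A part with $k$ further cuts has fall at least $(k-C)uA$. Since $F(I)\le CA$, we obtain at most $Cu^{-m}$ intervals in all. Each has length at most $u^mT$. On each, $\varphi$ oscillates by at most $CuA$, so the curve is $CuA$-calm there. Call this the $u$-partition.

*Exceptional sets.* For $0\le j\le n$ and $0\le i\le m^2\mu^n$, put
$$u_j=\eta^{\mu^j},\qquad\xi_j=u_j^{3m^2}A,\qquad b_j=u_jA/\eta^2,\qquad\sigma_i=\sigma\eta^{-i}.$$
Note that $u_jA\ge N^{-1/m}A\ge\rho$.

Let $Y_n=B$. Given $Y_j$, apply Lemma 3.3 with parameters $(b_j,\sigma_i,\eta^2)$ for each $i$. Let $Y_{j-1}$ be the union of the resulting sets $Y'$, and cover $Y_j$ by the common refinement of the resulting covers. Then $\dim Y_j\le j$ and $Y_{-1}=\emptyset$. The number of applications depends only on $m$ and $n$. Hence the numbers of pieces and all constants are independent of $N$.

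*Visits.* We partition $I$ in rounds $j=0,\dots,n$. Round zero receives $I$. Round $j\ge1$ receives at most $Cu_{j-1}^{-m}$ intervals on which
$$d_\sigma(x(t),Y_{j-1})\ge\xi_{j-1}.\tag{3.2}$$
Cut the received intervals by the $u_j$-partition.

In each resulting interval, take the earliest time at which $d_\sigma(x(t),S)\le\xi_j$ for some piece $S$ of $Y_j$, and the last such time for the same $S$. Call the interval between these times a *visit*. Discard $S$ and repeat from the end of the visit, as long as possible.

This produces at most $Cu_j^{-m}$ visits and gaps in round $j$. On the gaps, $d_\sigma(x(t),Y_j)\ge\xi_j$, and they pass to the next round. Round $n$ leaves no gaps because $Y_n=B$. Ignoring intervals of length zero, the visits partition $I$.

*Estimate for one visit.* We claim that a visit $V=[t_1,t_2]$ of round $j$ satisfies
$$cE(V)-F(V)\le C\eta\sigma^2|V|+Cu_j^{2m}A.\tag{3.3}$$
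If $|V|\le u_j^{2m^2}T$, this follows from $P(\theta)$.

Otherwise, calmness gives $\|w\|\le\sigma u_j^{-m^2}$ for $w=w(V)$. Take the least $i$ with $\sigma_i\ge\|w\|$. Then
$$\sigma_i\le\sigma u_j^{-m^2},\qquad\sigma_i\le\sigma+\|w\|/\eta.$$
Choose $p,p'\in S$ within $d_\sigma$-distance $2\xi_j$ of $x(t_1),x(t_2)$, respectively. The corresponding $d_{\sigma_i}$-distances are at most $2u_j^{2m}A$. Also,
$$d_{\sigma_i}(x(t_1),x(t_2))\le\sigma^2|V|+2E(V)/\eta+|F(V)|\le Cu_jA/\eta.\tag{3.4}$$

For large $N$, the hypotheses of Lemma 3.3 hold with $x=x(t_1)$:

* By (3.4) and the choice of $p,p'$, both $d_{\sigma_i}(p,x)$ and $d_{\sigma_i}(p,p')$ are at most $b_j$.
* Lemma 3.1 applies with $a=Cu_jA$ and $L=\lceil1/\eta\rceil$, because $L^{q-1}\ge N$. Since $aL\le b_j$, it gives $w\in W^{b_j}(x)$.
* For $j\ge1$, (3.2) gives $d_{\sigma_i}(p,Y_{j-1})\ge\xi_{j-1}/2$. This exceeds $Cb_j/\eta^2$, because $u_jA\le\eta^5\xi_{j-1}$.

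Now
$$E(V)-F(V)=\varphi(x(t_2))-\varphi(x(t_1))-\langle w,x(t_2)-x(t_1)\rangle.$$
Replacing the endpoints by $p,p'$ changes this by at most $Cu_j^{2m}A$. Lemma 3.3 and (3.4) therefore give
$$|E(V)-F(V)|\le C\eta\big(\sigma^2|V|+E(V)+|F(V)|\big)+Cu_j^{2m}A.$$
Use $|F|\le E+|E-F|$. For small $\eta$, the term $C\eta|E-F|$ is absorbed on the left, and the remaining multiple of $E$ is at most $(1-c)E$. This proves (3.3).

Finally, sum (3.3) over all visits. Subadditivity of $E$ gives
$$cE(I)-F(I)\le C\eta\sigma^2T+C\sum_{j=0}^nu_j^mA\le C\eta A.\qquad∎$$

## 4. METHODS WITH SUCCESSIVE REDUCTION OF THE TOLERANCE

As in [1], we now let the tolerance tend to zero. The resulting method needs no constants of the problem and no target accuracy.

**Description of Algorithm 2**

Fix $\gamma>0$. Put $y^1=x^0$ and $k=1$.

*Step 1.* Set $\varepsilon=\varepsilon_k=2^{-k}$, $K=\lceil2^{\gamma k/5}\rceil$ and $\Delta_*=2^{-k^2}$.

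*Step 2.* Run Algorithm 1 from $y^k$ until it stops or has made $K^5\varepsilon_k^{-2}$ iterations. Call this run *epoch $k$*.

*Step 3.* Let $y^{k+1}$ be a reference point of the epoch with the least value of $f$. Increase $k$ by one and go to Step 1.

Let $x^1,x^2,\dots$ list all points produced by the iterations, including those of failed and interrupted stages.

**THEOREM 4.1** *Let $\{x^s\}$ be generated by Algorithm 2.*

*(a) If $f$ is definable in any o-minimal structure, then $\{x^s\}$ converges to a critical point.*

*(b) If $f$ is convex, then $f(x^s)-\min f=O(s^{-1/(2+\gamma)})$. In particular, every limit point is a minimizer.*

**PROOF** The values $f(y^k)$ are nonincreasing and have a limit $f^*$. Put
$$D_k=2(f(y^k)-f^*)+2^{-k^2}.$$
The reference points of epoch $k$ have values in $[f^*,f(y^k)]$. By (2.4), its targets are at most $D_k$.

For each fixed integer $d\ge5/\gamma$, Proposition 2.3 applies to all late epochs. Part (i) and (2.3) show that every point $x^s$ of a late epoch $k$ satisfies
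$$\|x^s-y^k\|\le10D_k/\varepsilon_k,\qquad|f(x^s)-f^*|\le21D_k.\tag{4.1}$$
The iteration limits give $s\le C2^{(2+\gamma)k}$, that is,
$$\varepsilon_k\le Cs^{-1/(2+\gamma)}.\tag{4.2}$$
Since $d$ is arbitrary, parts (i) and (ii) also give the following. For every $M$ and all large $k$, epoch $k$ has a reference point $\hat y^k$ with
$$\operatorname{dist}\big(0,\partial_{\varepsilon_k^M}f(\hat y^k)\big)\le3\varepsilon_k,\qquad f(y^{k+1})\le f(\hat y^k)\le f(y^k).\tag{4.3}$$

(b) Take $M=1$. The subgradient inequality gives
$$f(\hat y^k)-\min f\le3\varepsilon_k\operatorname{diam}X_0+2G\varepsilon_k.$$
Hence $f^*=\min f$ and $D_k=O(\varepsilon_k)$. Now apply (4.1) and (4.2).

(a) Take $M=2$. By upper semicontinuity and convexity of the sets $\partial f(x)$, every limit point of $\{\hat y^k\}$ is critical. Its value is $f^*$. A locally Lipschitz definable function has finitely many critical values [22]. Choose $\kappa\in(0,1]$ so that none lies in $(f^*,f^*+\kappa]$.

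For $0<t\le1$, consider the $(t^2,3t)$-stationary points with $f^*\le f\le f^*+\kappa$. They form a nonempty compact set. Let $\tau(t)$ be the maximum of $f-f^*$ on this set. By compactness and the choice of $\kappa$, $\tau(t)\to0$ as $t\to0$.

Choose definably a maximizer $p(t)$ and a vector $w(t)\in\partial_{t^2}f(p(t))$ with $\|w(t)\|\le3t$. By (O1), the curve $p$ is $C^1$ and has finite length near zero. Let $\ell_i$ be its length over $[2^{-i-1},2^{-i}]$.

On this interval, $w(t)/G\in W^{4^{-i}}(p(t))$ for $\varphi=f/G$ and $q=2$. For large $i$, Lemma 3.2 gives
$$\tau(2^{-i})-\tau(2^{-i-1})\le3\cdot2^{-i}\ell_i+C4^{-i}.$$
Sum over $i\ge k$, multiply by $2^k$, and sum over large $k$. Since $\sum\ell_i<\infty$, we obtain
$$\sum_k\tau(\varepsilon_k)/\varepsilon_k<\infty.$$

By (4.3), $f(y^{k+1})-f^*\le\tau(\varepsilon_k)$ for large $k$. Thus $\sum_kD_k/\varepsilon_k<\infty$. By (2.3), $\|y^{k+1}-y^k\|\le D_k/\varepsilon_k$, so $\{y^k\}$ converges. By (4.1), $\{x^s\}$ and $\{\hat y^k\}$ have the same limit, which is therefore critical. ∎

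## 5. ESTIMATES OF ACCURACY OF THE ITERATES

Suppose now that $f$ is definable in a polynomially bounded structure. Then $f$ satisfies the Łojasiewicz inequality at each point $x^*$ [22]. That is, there are $c>0$ and $\alpha\in[0,1)$ such that
$$\operatorname{dist}(0,\partial f(x))\ge c\,(f(x)-f(x^*))^\alpha\tag{5.1}$$
for all $x$ near $x^*$ with $f(x)>f(x^*)$.

**THEOREM 5.1** *Let $f$ be definable in a polynomially bounded structure, and let $x^*$ be the limit of Algorithm 2.*

*(a) For every $A>0$ and all large $s$, one of $x^0,\dots,x^s$ lies within $s^{-A}$ of a point $p$ with*
$$\operatorname{dist}(0,\partial f(p))\le Cs^{-1/(2+\gamma)}.$$

*(b) If (5.1) holds at $x^*$ with $\alpha\in(0,1)$, then*
$$|f(x^s)-f(x^*)|=O\Big(s^{-\frac1{(2+\gamma)\alpha}}\Big),\qquad\|x^s-x^*\|=O\Big(s^{-\frac{1-\alpha}{(2+\gamma)\alpha}}\Big).$$
*If it holds with $\alpha=0$, both quantities decrease faster than every power of $1/s$.*

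**PROOF** Let $U$ be the closed unit ball. For $\eta>0$, let $\delta(\eta)$ be the supremum of those $\delta\in(0,1]$ for which every $x\in X_0$ admits a point $p$ with
$$\|p-x\|\le\eta,\qquad\partial_\delta f(x)\subset\partial f(p)+\eta U.$$
By upper semicontinuity, each $p\in X_0$ is the centre of an open ball of radius at most $\eta$ on which $\partial f\subset\partial f(p)+\eta U$. The right side is convex, so a Lebesgue number of this cover shows that $\delta(\eta)>0$. The function $\delta(\eta)$ is definable. Polynomial boundedness gives $M_0$ such that $\delta(\eta)>\eta^{M_0}$ for small $\eta$.

Fix $A'\ge1$. Use $\eta=\varepsilon_k^{A'}$, and take $M=A'M_0$ in (4.3). For large $k$ we obtain points $p^k$ with
$$\|p^k-\hat y^k\|\le\varepsilon_k^{A'},\qquad\operatorname{dist}(0,\partial f(p^k))\le4\varepsilon_k.\tag{5.2}$$
For (a), apply (5.2) to the epoch preceding that of $x^s$, with $A'>(2+\gamma)A$, and use (4.2).

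For (b), note that $p^k\to x^*$ and $f(x^*)=f^*$. By (5.1) and (5.2),
$$f(p^k)-f^*\le(4\varepsilon_k/c)^{1/\alpha}.$$
This also holds trivially when $f(p^k)\le f^*$. Take $A'\ge1/\alpha$. Then (4.3) and the Lipschitz property give $D_k=O(\varepsilon_k^{1/\alpha})$. For $x^s$ in epoch $k$, (4.1) yields
$$|f(x^s)-f^*|=O(\varepsilon_k^{1/\alpha}),\qquad\|x^s-x^*\|\le C\sum_{i\ge k}D_i/\varepsilon_i=O(\varepsilon_k^{1/\alpha-1}).$$
Now apply (4.2). If (5.1) holds with $\alpha=0$, it holds near $x^*$ with every $\alpha\in(0,1)$, which gives the last assertion. ∎

**REMARK** The limit need not be an isolated critical point or a local minimizer. For $\alpha<1/(2+\gamma)$, the errors in value are summable over all iterations. The plain subgradient method with programmed steps $\sum r_s=\infty$ cannot guarantee this. For $f(x)=|x|$ and subgradients $\pm1$, it has $f(x^s)+f(x^{s+1})\ge r_s$.

**REMARK** Every failed stage also supplies an a posteriori estimate that involves no unknown constant. Its start $y$ is $(\delta,3\varepsilon)$-stationary for the observed radius $\delta=\max_j\|x_j-y\|$, whether or not the thresholds of Section 2 have been reached.
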